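# Data-Driven Decentralized Control of Discrete-Time Large-Scale Systems: An Exact Condition for Bounded Incremental Gain under Reordering Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a necessary and sufficient design condition is established for discrete-time large-scale systems with unknown linear subsystems and Lipschitz interconnections. The data are noise-free but need not be persistently exciting. The goal is an incremental $\ell_2$-gain that is bounded uniformly over the data-consistent subsystems, the interconnections and the delays. When links may delay and reorder samples, but not repeat them, some causal controller meets this goal if and only if a data-based semi-definite program is feasible. The competing controller may be centralized, nonlinear and time-varying, whereas the program returns static decentralized gains. When all links share one unknown constant delay, no causal controller tolerates interconnections more than $K_G<1.783$ times stronger than the program certifies. Here $K_G$ is Grothendieck's constant, and this factor is best possible. The condition is solved in closed form for spring-mass networks.

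## 1. Introduction

A large-scale system consists of many subsystems that act on one another through links, as in power grids and vehicle formations. Subsystem models are often unavailable, and the links are uncertain and subject to delay. It is therefore attractive to compute local controllers directly from measurements. This work asks how much robustness such a design gives up against the best controller of any kind.

Direct data-driven design builds on the fundamental lemma of Willems et al. (2005). In De Persis and Tesi (2020), state feedback is parameterized by persistently exciting data. In van Waarde et al. (2020), excitation is replaced by the requirement that one controller serve every system consistent with the data. For large-scale systems with Lipschitz interconnections, Liao et al. (2024, Theorem 4) give a linear matrix inequality (LMI) that is sufficient for decentralized stabilization. They assume persistent excitation and leave delays and noise open. Noisy data are treated in Steentjes et al. (2021) for distributed $H_\infty$ control, in Nakano et al. (2025) through dissipativity, and in Zaker et al. (2026) through a small-gain condition for infinite networks. At the network level, all of these conditions are only sufficient.

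Converse results are known in model-based robust control. In Megretski and Treil (1993) and Shamma (1994), scaled small-gain conditions are shown to be necessary for structured uncertainty subject only to energy bounds. In the same spirit, Savkin and Petersen (1995) compare nonlinear with linear controllers, and Ugrinovskii et al. (2000) treat decentralized control with integrally constrained interconnections. These are the closest predecessors of the present work. They allow an uncertain link to store energy and release it in any shape. A static Lipschitz map followed by a delay cannot do so, since each sample it delivers is bounded by a single sample it received. For restricted uncertainty classes, scaled conditions can be arbitrarily conservative (Treil, preprint). The constant-factor bounds of Ben-Tal and Nemirovski (2002) compare a relaxation only with quadratic stability.

In this paper, we add one scalar variable per link to the LMI of Liao et al. and remove the excitation assumption. We compare the result with all causal controllers, for noise-free data and a uniformly bounded incremental gain:

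1. Under delays that may reorder but not repeat samples, the LMI is necessary and sufficient (Theorem 6(a)).
2. Under one unknown constant delay, it loses at most the factor $K_G$, whatever the size of the network (Theorem 6(b)).
3. This factor is sharp. Assuming the Unique Games Conjecture, approximating the constant-delay margin within any smaller constant factor is NP-hard (Theorem 7).

Section 2 contains preliminaries and Section 3 the main results. Section 4 treats spring-mass systems, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. The symbols $\mathrm{col}$, $\mathrm{im}$ and $\dagger$ denote vertical stacking, range and pseudoinverse, and $\star$ marks symmetric blocks. We write $\mathbb I[a,b]=\{a,\dots,b\}$ and $\mathbb E$ for expectation. Vector inequalities are entrywise. For two solutions, $\delta x=x-x'$, and likewise for other signals.

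## 2. Preliminaries

### 2.1 System Description

Consider $M$ subsystems and a nonempty set $\mathcal E$ of links $(i,j)$, $i\ne j$, with

$$
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k)+\sum_{j:(i,j)\in\mathcal E}G_{ij}\phi_{ij}(k)+v_i(k),\\
\phi_{ij}(k)&=g_{ij}\big(x_j(k-d_{ij}(k))\big),\qquad k\ge0 .
\end{aligned}\tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i\in\mathbb R^{m_i}$ the control input and $v_i$ a disturbance. The matrices $A_i,B_i,G_{ij}$ are unknown. Liao et al. study the case $d_{ij}=0$, $v_i=0$, under the following assumption with $\gamma=1$.

**Assumption 1.** The interconnections have *level* $\gamma>0$. That is, for known matrices $W_{ij}\neq0$,

$$
g_{ij}(0)=0,\qquad \|g_{ij}(r)-g_{ij}(s)\|\le\gamma\|W_{ij}(r-s)\|\quad\text{for all } r,s. \tag{2}
$$

We use two classes of nonnegative integer delays.

- The *reordering delays* $\mathscr D_r$: each $d_{ij}(\cdot)$ is bounded, and $k\mapsto k-d_{ij}(k)$ is injective. Samples may arrive out of order, but none is used twice.
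- The *common constant delays* $\mathscr D_c\subset\mathscr D_r$: $d_{ij}(k)=d$ for some $d\ge0$.

Let $\mathcal G_i=[G_{ij}]_j$ and $\phi_i=\mathrm{col}(\phi_{ij})_j$ collect the links entering subsystem $i$, and let $\mathcal W_i=\mathrm{col}(W_{ji})_j$ collect those leaving it. Put $\mathcal G=\mathrm{diag}\{\mathcal G_i\}$ and $\mathcal Wx=(W_{ij}x_j)_{(i,j)\in\mathcal E}$. On sequences, these matrices act at each instant.

### 2.2 Data Matrices

Each subsystem records $T$ transitions with $v_i=0$, from one or several experiments. The values of $u_i$, $\phi_i$, $x_i$ and the successor states form the columns of $U_i$, $\Phi_i$, $X_i$ and $X_i^+$. With $Y_i=\mathrm{col}(U_i,\Phi_i,X_i)$, the consistent subsystems are

$$
\Sigma_i=\{\Xi_i=[B_i\ \ \mathcal G_i\ \ A_i]\;:\;X_i^+=\Xi_iY_i\}\neq\emptyset. \tag{3}
$$

No rank condition is imposed. As in Liao et al., the functions $g_{ij}$ are regarded as known only through (2).

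A *causal controller* is any sequence of functions $u(k)=\mathcal K_k(x(0),\dots,x(k))$. No structure or regularity is assumed.

**Definition 1.** A causal controller *tolerates level $\gamma$ under $\mathscr D$* if there is a constant $c$ with the following property. For all $\Xi_i\in\Sigma_i$, all interconnections of level $\gamma$ and all delays in $\mathscr D$, any two closed-loop solutions that vanish for $k\le0$ satisfy

$$
\sum_{k=1}^{N}\|\delta x(k)\|^2\le c^2\sum_{k=0}^{N-1}\|\delta v(k)\|^2\quad\text{for all }N. \tag{4}
$$

## 3. Main Results

Our first question is what the data must contain if any controller is to succeed. The argument follows the informativity viewpoint of van Waarde et al. (2020).

**Lemma 1.** Suppose a causal controller tolerates some level under $\mathscr D_c$. Then there are matrices $H_{i,1},H_{i,2}$ with $\Phi_iH_{i,1}=0$, $X_iH_{i,1}=I$ and

$$
Y_iH_{i,2}=\mathrm{col}(0,I,0). \tag{5}
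$$

Let $\Pi_i$ be the orthogonal projector onto $\ker X_i\cap\ker\Phi_i$, and put $\hat A_i=X_i^+H_{i,1}$ and $\hat B_i=X_i^+\Pi_i$. When all $g_{ij}=0$, any two solutions as in Definition 1 satisfy

$$
\delta x_i(k+1)-\hat A_i\delta x_i(k)-\delta v_i(k)\in\mathrm{im}\,\hat B_i. \tag{6}
$$

**Proof.** Fix zero delay, the interconnections, and two arbitrary state sequences vanishing for $k\le0$. They determine $\zeta_i(k)=\mathrm{col}(\delta u_i,\delta\phi_i,\delta x_i)(k)$ independently of the $\Xi_i$. We show by induction that $\zeta_i(k)\in\mathrm{im}\,Y_i$ for all $i$, starting from $\zeta_i(0)=0$.

For given $\Xi_i\in\Sigma_i$, choose disturbances that generate the two sequences up to time $k$, and set $\delta v(k)=0$. For $l<k$, the difference $\delta v_i(l)=\delta x_i(l+1)-\Xi_i\zeta_i(l)$ does not depend on $\Xi_i$, by the induction hypothesis. The resulting solutions differ by $\Xi_i\zeta_i(k)$ at time $k+1$, so (4) bounds this vector uniformly over $\Sigma_i$. The set $\Sigma_i$ is invariant under adding $ab^\top$ whenever $b^\top Y_i=0$. Hence $\zeta_i(k)\in\mathrm{im}\,Y_i$.

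With $g_{ij}=0$, we obtain $q$ with $Y_iq=\mathrm{col}(\delta u_i,0,\delta x_i)(k)$. Since $\delta x_i(1)$ is arbitrary, $H_{i,1}$ exists. Moreover, $\delta x_i(k+1)-\delta v_i(k)=X_i^+q$ and $q-H_{i,1}\delta x_i(k)\in\mathrm{im}\,\Pi_i$, which gives (6).

Finally, choose $\delta x(1)$ with $W_{ij}\delta x_j(1)\ne0$ on every link. As the $g_{ij}$ range over the admissible linear maps, $\delta\phi_i(1)$ covers a neighborhood of zero while $\delta u_i(1)$ stays fixed. Subtracting the case $g_{ij}=0$ gives (5). ∎

Under (5), every consistent subsystem has the same matrix $\mathcal G_i=X_i^+H_{i,2}$. Now attach a scalar $\tau_{ij}$ to each link. Let $D_i=\mathrm{diag}\{\tau_{ij}I\}_j$ and $E_i=\mathrm{diag}\{\tau_{ji}I\}_j$ be partitioned like $\phi_i$ and $\mathcal W_ix_i$, respectively.

**Condition $\mathrm C(\gamma)$.** Equation (5) is solvable, and there are $Q_i$ and $\tau_{ij}$ such that, for every $i$, $\Phi_iQ_i=0$, the matrix $S_i=X_iQ_i$ is symmetric, and

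$$
\mathcal M_i=\begin{bmatrix}
-S_i&0&(X_i^+Q_i)^\top&\gamma S_i\mathcal W_i^\top\\
\star&-D_i&D_i(X_i^+H_{i,2})^\top&0\\
\star&\star&-S_i&0\\
\star&\star&\star&-E_i
\end{bmatrix}\prec0. \tag{7}
$$

Once (5) is solved, this is a semi-definite program in which neighboring subsystems share one scalar per link.

**Theorem 2.** If $\mathrm C(\gamma)$ holds, then the decentralized feedback

$$
u_i=K_ix_i,\qquad K_i=U_iQ_iS_i^{-1}, \tag{8}
$$

tolerates level $\gamma$ under $\mathscr D_r$. For $v=0$, it also makes the origin globally exponentially stable for all consistent subsystems, interconnections of level $\gamma$ and delays in $\mathscr D_r$.

**Proof.** Since $Y_iQ_iS_i^{-1}=\mathrm{col}(K_i,0,I)$, every consistent subsystem has $\bar A_i:=A_i+B_iK_i=X_i^+Q_iS_i^{-1}$. By congruence with $\mathrm{diag}\{S_i^{-1},D_i^{-1},I,I\}$ and a Schur complement, (7) says that $S_i,D_i,E_i\succ0$ and that the form

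$$
\|\bar A_ix+\mathcal G_i\phi\|^2_{S_i^{-1}}-\|x\|^2_{S_i^{-1}}+\gamma^2\|\mathcal W_ix\|^2_{E_i^{-1}}-\|\phi\|^2_{D_i^{-1}} \tag{9}
$$

is negative definite in $(x,\phi)$. Let $V(k)=\sum_i\|\delta x_i(k)\|^2_{S_i^{-1}}$. By Young's inequality there are $\epsilon,b>0$, depending only on the solution of (7), such that

$$
\begin{aligned}
V(k+1)-V(k)\le{}&-\epsilon\|\delta x(k)\|^2+b\|\delta v(k)\|^2\\
&+\sum_{(i,j)\in\mathcal E}\tau_{ij}^{-1}\big(\|\delta\phi_{ij}(k)\|^2-\gamma^2\|W_{ij}\delta x_j(k)\|^2\big).
\end{aligned}
$$

Sum over $k\in\mathbb I[0,N]$, taking $\delta v(N)=0$ without loss of generality. By (2), and because no sample is used twice, the link terms have a nonpositive total. This gives (4) with $c^2=b/\epsilon$.

For stability, take $v=v'=0$, $x'=0$, an arbitrary initial history and delays at most $\bar d$. Summing from any $k_0\ge0$ gives $\sum_{k\ge k_0}\|x(k)\|^2\le b'\sum_{k=k_0-\bar d}^{k_0}\|x(k)\|^2$ for a constant $b'$. The tail sums therefore contract by $b'/(1+b')$ every $\bar d+1$ steps. ∎

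**Remark 1.** Theorem 4 of Liao et al. follows by taking $\gamma=1$, $\tau_{ij}=1$ and zero delay. The $\tau_{ij}$ are the usual scalings of robust control, and they must be assigned to links rather than subsystems.

To see this, take three scalar subsystems, indexed modulo 3, with $A_i=B_i=0$, $G_{i,i+1}=W_{i+1,i}=1$ and $G_{i+1,i}=W_{i,i+1}=\epsilon$. For full-rank data, (7) reduces to

$$
\gamma^2\Big(\sum_jG_{ij}^2\tau_{ij}\Big)\Big(\sum_jW_{ji}^2/\tau_{ji}\Big)<1.
$$

This implies $\gamma^2\tau_{i,i+1}<\tau_{i+1,i}$, so any choice of the form $\tau_{ij}=\tau_i\tau_j'$ forces $\gamma<1$. The choice $\tau_{ij}=W_{ij}/G_{ij}$ allows every $\gamma<1/(2\epsilon)$.

The converse needs some terminology.

- A *window* is a set of consecutive instants, and a *site* is a pair $s=(e,k)$ of a link and an instant.
- If $z$ has one block $z_s$ per site, its *profile* $|z|$ has entries $\|z_s\|$. For random $z$, the entries are $(\mathbb E\|z_s\|^2)^{1/2}$.
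- A *gauge* is a nondecreasing, positively homogeneous, subadditive function of profiles.
- A *rearrangement* permutes the instants of a window, separately on each link.

Write $\hat A=\mathrm{diag}\{\hat A_i\}$ and $\hat B=\mathrm{diag}\{\hat B_i\}$. The next lemma replaces an arbitrary controller by a linear map. Linearization was used for a similar purpose by Khargonekar and Poolla (1986).

**Lemma 3.** Suppose a causal controller tolerates level $\gamma$ under $\mathscr D_c$ or $\mathscr D_r$ with constant $c$. Put $c_1=\max\{1,c\gamma\|\mathcal G\|\|\mathcal W\|\}$. For all $L,d\ge1$ there is a linear map

$$
\Psi:(r(0),\dots,r(Ld))\mapsto(y(1),\dots,y(Ld+1)),\qquad\|\Psi\|\le c,
$$

with the following properties.

(i) If $r$ vanishes except at $k_0$, then $y(k)=0$ for $k\le k_0$, $y(k_0+1)=r(k_0)$, and $y(k+1)-\hat Ay(k)\in\mathrm{im}\,\hat B$ for $k>k_0$.

(ii) Let $\mathcal T=\gamma\mathcal W\Psi\mathcal G$, and let $\mathcal T_l$ be its diagonal block on the window $\mathbb I[(l-1)d+1,ld]$. There are gauges $\nu_0,\dots,\nu_L$ with $\nu_0(a)=\|a\|$, $\nu_l(a)\le c_1\|a\|$ and

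$$
\nu_{l-1}(|\mathcal T_l^\top z|)\le\nu_l(|z|)\quad\text{for all deterministic }z,\ l\in\mathbb I[1,L]. \tag{10}
$$

Under $\mathscr D_r$, these gauges are invariant under rearrangements.

**Proof.** See Appendix A. ∎

If the LMI is infeasible, a single random signal is amplified by all these linear maps.

**Lemma 4.** In the setting of Lemma 3, suppose $\mathrm C(\gamma/\mu)$ fails for some $\mu>0$. Then there are a nonzero vector $\alpha=(\alpha_e)_{e\in\mathcal E}\ge0$, a constant $c_2$ and a random sequence $\eta$ with $\mathbb E\|\eta_e(k)\|^2=\alpha_e^2$, none depending on $L$ or $d$, for which the following holds. Let $\mathcal T'$ be the diagonal block of $\mathcal T$ on a window of $N$ instants in $\mathbb I[1,Ld]$, or an average of such blocks. Then $\eta^N=(\eta(1),\dots,\eta(N))$ satisfies

$$
\mu|\eta^N|\le|\mathcal T'^\top\eta^N|+\varrho\quad\text{for a profile }\varrho\text{ with }\|\varrho\|\le c_2. \tag{11}
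$$

**Proof.** See Appendix B. ∎

Two known tools connect the deterministic inequality (10) with the random inequality (11). For a real matrix $C$, let $\|C\|_{\infty\to1}$ be the maximum of $\sum C_{rs}\varepsilon_r\varepsilon'_s$ over signs. Let $\mathrm{sdp}(C)$ be the maximum of $\sum C_{rs}\langle a_r,b_s\rangle$ over unit vectors of a real Hilbert space. Grothendieck's constant $K_G$ is the least number such that

$$
\mathrm{sdp}(C)\le K_G\|C\|_{\infty\to1}\quad\text{for all }C, \tag{12}
$$

and $1.676<K_G<1.783$; see Khot and Naor (2012). Part (i) below is a form of the lattice inequality of Krivine (1974). Part (ii) is the embezzlement estimate of van Dam and Hayden (2003), from quantum information theory. Proofs are included for completeness.

**Lemma 5.** (i) If two gauges and a matrix $F$ satisfy $\nu(|Fz|)\le\nu'(|z|)$ for all deterministic $z$, then $\nu(|F\eta|)\le K_G\,\nu'(|\eta|)$ for all square-integrable random $\eta$.

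(ii) Let $\chi_R=\sum_{t=1}^R1/t$, and let $h\in\mathbb R^R$ have entries $h_t=(t\chi_R)^{-1/2}$. For every nonnegative $a\in\mathbb R^m$, some permutation of $h\otimes a$ lies within $\|a\|\sqrt{2\ln m/\chi_R}$ of $\|a\|\tilde h$, where $\tilde h$ is $h$ padded with zeros.

**Proof.** (i) By the Hahn–Banach theorem there is $\beta\ge0$ with $\beta^\top a\le\nu(a)$ for all profiles $a$, with equality at $a=|F\eta|$. Put $\xi_s=\beta_s(F\eta)_s/|F\eta|_s$, or zero if the denominator vanishes. Then $|\xi|\le\beta$ and $\nu(|F\eta|)=\mathbb E\,\xi^\top F\eta$.

Write each scalar coordinate of $\xi$ and $\eta$ as its $L^2$ norm times a unit vector of $L^2$. By (12), the unit vectors can be replaced by signs at the cost of a factor $K_G$. This yields deterministic $\xi'$ and $z$ with $|\xi'|=|\xi|$, $|z|=|\eta|$ and

$$
\nu(|F\eta|)\le K_G\,\xi'^\top Fz\le K_G\,\beta^\top|Fz|\le K_G\,\nu'(|\eta|).
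$$

(ii) Let $\|a\|=1$, and sort the entries of $h\otimes a$ as $q_1\ge q_2\ge\cdots$. At most $\sum_ja_j^2/(\theta\chi_R)=1/(\theta\chi_R)$ entries have square at least $\theta>0$. Hence $q_t^2\le1/(t\chi_R)$, and

$$
q^\top\tilde h\ge\sum_{t\le R}q_t^2\ge1-\sum_{t=R+1}^{Rm}\frac1{t\chi_R}\ge1-\frac{\ln m}{\chi_R}.
$$

Both $q$ and $\tilde h$ are unit vectors, so the claim follows. ∎

We can now state the main theorem.

**Theorem 6.** Consider system (1) with arbitrary noise-free data, and let $\gamma>0$.

(a) Some causal controller tolerates level $\gamma$ under $\mathscr D_r$ if and only if $\mathrm C(\gamma)$ holds. In that case the static decentralized feedback (8) does so.

(b) If some causal controller tolerates level $\gamma$ under $\mathscr D_c$, then $\mathrm C(\gamma/K_G)$ holds.

**Proof.** Sufficiency in (a) is Theorem 2.

For the converses, note first that a controller tolerating level $\gamma$ also tolerates a slightly larger level. Indeed, an interconnection of level $(1+\epsilon)\gamma$ equals $g+\epsilon g$ with $g$ of level $\gamma$. Treating the contribution of $\epsilon g$ as part of the disturbance gives, on every finite horizon,

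$$
\|\delta x\|\le c\big(\|\delta v\|+\epsilon\gamma\|\mathcal G\|\|\mathcal W\|\|\delta x\|\big).
$$

For small $\epsilon$, this is (4) with constant $2c$.

It therefore suffices to prove the following: if level $\gamma$ is tolerated and $\mathrm C(\gamma/\mu)$ fails, then $\mu\le K_G$ under $\mathscr D_c$ and $\mu\le1$ under $\mathscr D_r$. Take $\alpha,\eta,c_2$ from Lemma 4, and fix $L$ and $N$.

*Constant delays.* Apply Lemma 3 with $d=N$, and put $t_l=\nu_l(|\eta^N|)/\sqrt N$. Then $t_0=\|\alpha\|$ and $t_L\le c_1\|\alpha\|$. By (10), (11) and Lemma 5(i),

$$
\mu t_{l-1}\le K_Gt_l+c_1c_2/\sqrt N .
$$

Iterating and letting $N\to\infty$ gives $(\mu/K_G)^L\le c_1$. Since $L$ is arbitrary, $\mu\le K_G$.

*Reordering delays.* Let $J$ be the dimension of $\eta^N$. Choose deterministic $z^1,\dots,z^J$ with $\sum_az^az^{a\top}=\mathbb E\,\eta^N\eta^{N\top}$, and let $z$ be their concatenation in time. Apply Lemma 3 with $d=RJN$, and split each window into $RJ$ pieces of length $N$.

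Let $\bar{\mathcal T}_l$ be the mean of the $RJ$ diagonal blocks of $\mathcal T_l$. Averaging $O^\top\mathcal T_lO$ over all signed permutations $O$ of the pieces gives $I\otimes\bar{\mathcal T}_l$. By convexity and rearrangement invariance, (10) also holds for this average. Applying it to $h\otimes z$, with $h$ from Lemma 5(ii), we obtain

$$
\nu_{l-1}(|h\otimes z'|)\le\nu_l(|h\otimes z|),\qquad z'=(\bar{\mathcal T}_l^\top z^1,\dots,\bar{\mathcal T}_l^\top z^J). \tag{13}
$$

Let a subscript $e$ select all entries on link $e$. The vectors $z$ and $z'$ have the same energy on each link as $\eta^N$ and $\bar{\mathcal T}_l^\top\eta^N$ have in mean. Hence, by (11),

$$
\|z_e\|=\sqrt N\alpha_e,\qquad\mu\sqrt N\alpha_e\le\|z'_e\|+\|\varrho_e\|,\qquad\|z'\|\le c_1\|z\|. \tag{14}
$$

For $\beta=(\beta_e)_e\ge0$, define $\psi_l(\beta)=\nu_l((\beta_e\tilde h)_e)$. This is a gauge, with $\psi_0(\beta)=\|\beta\|$ and $\psi_l(\beta)\le c_1\|\beta\|$. Put $\epsilon_R=\sqrt{2\ln(JN)/\chi_R}$. Lemma 5(ii), applied on each link, shows that every sequence $w$ of length $JN$ satisfies

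$$
\big|\nu_l(|h\otimes w|)-\psi_l((\|w_e\|)_e)\big|\le c_1\epsilon_R\|w\|.
$$

Combining this with (13) and (14) gives

$$
\mu\,\psi_{l-1}(\alpha)\le\psi_l(\alpha)+c_1c_2/\sqrt N+2c_1^2\epsilon_R\|\alpha\|.
$$

Iterate this inequality and use $\psi_0(\alpha)=\|\alpha\|$ and $\psi_L(\alpha)\le c_1\|\alpha\|$. Letting $R\to\infty$ and then $N\to\infty$ gives $\mu^L\le c_1$. Since $L$ is arbitrary, $\mu\le1$. ∎

Let $\gamma_{\rm LMI}$ be the supremum of the levels satisfying $\mathrm C(\gamma)$. Let $\gamma_r$ and $\gamma_c$ be the suprema of the levels tolerated by causal controllers under $\mathscr D_r$ and $\mathscr D_c$, with $\sup\emptyset=0$. Theorem 6 gives

$$
\gamma_{\rm LMI}=\gamma_r\le\gamma_c\le K_G\,\gamma_{\rm LMI}. \tag{15}
$$

The next theorem shows that the last bound cannot be improved. Its second part uses a result of Raghavendra and Steurer (2009): assuming the Unique Games Conjecture, it is NP-hard to approximate $\|C\|_{\infty\to1}$ within any constant factor below $K_G$.

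**Theorem 7.** The factor $K_G$ in (15) cannot be replaced by a smaller constant, even for scalar links and full-row-rank data. Assuming the Unique Games Conjecture, it is NP-hard to approximate $\gamma_c$ from rational data within any constant factor below $K_G$.

**Proof.** Let $C\in\mathbb R^{q\times n}$ have nonzero rows $C_r$, and put $\beta=\|C\|_{\infty\to1}$. Take an odd prime $p>qn$ and distinct nonzero residues $\lambda_{rs}\in\mathbb F_p$, one for each entry of $C$.

Index $M=p^2$ subsystems of order $n$ by $\mathbb F_p^2$. Declare $(i,j)$ a link of type $(r,s)$ if

$$
i_2-j_2-(i_1-j_1)^2=\lambda_{rs}.
$$

On such a link put $W_{ij}=C_r$ and $G_{ij}=\mathbf e_s/p$, where $\mathbf e_s$ is the $s$th coordinate vector. Let $A_i=0$, $B_i=0$ and $Y_i=I$. The controller then has no effect.

The adjacency matrix $P_{rs}$ of type $(r,s)$ has $p$ ones in each row and column. Distinct rows $i,i'$ have one common nonzero position if $i_1\ne i_1'$, and none otherwise. Writing $\mathbf J_m$ for the $m\times m$ all-ones matrix, we get

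$$
P_{rs}P_{rs}^\top=pI+\mathbf J_M-I_p\otimes\mathbf J_p .
$$

Thus $R_{rs}=P_{rs}/p-\mathbf J_M/M$ satisfies $R_{rs}R_{rs}^\top=(pI-I_p\otimes\mathbf J_p)/p^2$, and $\|R_{rs}\|\le p^{-1/2}$.

For a common delay $d$, let $a(k)\in\mathbb R^M$ have entries $\|\delta x_i(k)\|_\infty$, and let $f^r$ have entries $|C_r\delta x_j(k-d)|$. Then $\sum_rf^r\le\beta a(k-d)$, and (1) gives

$$
a(k+1)\le\frac{\gamma\beta}{M}\mathbf J_Ma(k-d)+\gamma\sum_{r,s}|R_{rs}f^r|+(\|\delta v_i(k)\|)_i .
$$

Consequently,

$$
\|a(k+1)\|\le\gamma\beta(1+qn/\sqrt p)\,\|a(k-d)\|+\|\delta v(k)\|.
$$

If the coefficient is below one, (4) holds uniformly in $d$.

Conversely, let the signs $\varepsilon_r,\varepsilon_s'$ attain $\beta$. The interconnections $g_{ij}(x)=\beta^{-1}\varepsilon_r\varepsilon_s'C_rx$ have level $1/\beta$ and make $x_i=\varepsilon'$ an equilibrium. This contradicts (4) for $d=0$. Hence

$$
\frac1{\beta(1+qn/\sqrt p)}\le\gamma_c\le\frac1\beta. \tag{16}
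$$

Now suppose $\mathrm C(\gamma)$ holds. Choose a matrix $V$ with $n$ unit rows such that $\sum_r\|C_rV\|=\mathrm{sdp}(C)$. For each column index $t$, evaluate (9) at $x_i=V\mathbf e_t$, with $\phi_{ij}=\gamma\|C_rV\|V_{st}$ on links of type $(r,s)$. Then $\mathcal G_i\phi_i=\gamma\,\mathrm{sdp}(C)x_i$. When we sum over $i$ and $t$, the two terms belonging to each link cancel. Negativity of (9) therefore gives $\gamma\,\mathrm{sdp}(C)<1$. Thus

$$
\frac{\gamma_c}{\gamma_{\rm LMI}}\ge\frac{\mathrm{sdp}(C)}{\beta(1+qn/\sqrt p)},
$$

which comes arbitrarily close to $K_G$ for suitable $C$ and $p$.

For fixed small $\epsilon>0$, a prime $p\ge(qn/\epsilon)^2$ and the corresponding network can be constructed in polynomial time. By (16), approximating $\gamma_c$ within a factor $\kappa$ approximates $\beta$ within $\kappa(1+\epsilon)$. This proves the second claim. ∎

Noise can be included by a standard perturbation argument, in the manner of De Persis and Tesi (2020). Theorem 6 then shows that every achievable level is recovered at a sufficiently high signal-to-noise ratio.

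**Corollary 8.** Suppose $X_i^+=\Xi_iY_i+N_i$ with $N_iN_i^\top\preceq\Theta_i$ for known $\Theta_i$, and let $\Sigma_i$ consist of all $\Xi_i$ compatible with this bound. With $\mathcal H_i=[Q_i\ \ H_{i,2}D_i\ \ 0\ \ 0]$ and variables $\lambda_i>0$, replace (7) by

$$
\mathcal M_i+\mathrm{diag}\{0,0,\lambda_i\Theta_i,0\}+\lambda_i^{-1}\mathcal H_i^\top\mathcal H_i\prec0, \tag{17}
$$

which is an LMI after a Schur complement. Then Theorem 2 remains valid.

Moreover, suppose some causal controller tolerates level $\gamma$ under $\mathscr D_r$ for the true matrices alone. Then there is $\epsilon>0$ such that the modified condition is feasible for all data with $\sigma_i:=\lambda_{\min}(Y_iY_i^\top)>0$ and $\|\Theta_i\|\le\epsilon^2\sigma_i$.

**Proof.** By Young's inequality, the matrix $\mathcal M_i$ formed with $X_i^+-N_i$ in place of $X_i^+$ is bounded above by the left side of (17). So (9) is negative definite for every $N_i$ in the compact set $N_iN_i^\top\preceq\Theta_i$. The proof of Theorem 2 then applies with uniform constants.

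For the second claim, apply Theorem 6(a) to the ideal data $Y_i=I$, $X_i^+=\Xi_i$, obtaining $Q_i^0$, $H_{i,2}^0$ and $\tau_{ij}$. For the noisy data take $Q_i=Y_i^\dagger Q_i^0$, $H_{i,2}=Y_i^\dagger H_{i,2}^0$ and $\lambda_i=1/(\epsilon\sigma_i)$. Each of $\|N_iY_i^\dagger\|$, $\lambda_i\|\Theta_i\|$ and $\lambda_i^{-1}\|Y_i^\dagger\|^2$ is at most $\epsilon$. The left side of (17) thus differs by $O(\epsilon)$ from a fixed negative definite matrix. ∎

## 4. Application to Interconnected Spring-Mass Systems

Consider masses $\mathsf m_i$ joined along a connected undirected graph by springs of nominal stiffness $\kappa_{ij}=\kappa_{ji}>0$. Let $x_i=(s_i,\omega_i)$ contain position and velocity. Euler discretization with step $\theta$ gives

$$
s_i^+=s_i+\theta\omega_i,\qquad\omega_i^+=a_i^\top x_i+\frac{\theta}{\mathsf m_i}\Big(u_i+\sum_j\phi_{ij}\Big),\qquad W_{ij}=[\kappa_{ij}\ \ 0].
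$$

Here $a_i$ collects the local terms, and $\phi_{ij}$ is the part of the spring force that depends on $s_j$. Put $b_i=\theta^2/\mathsf m_i$. Let $\rho$ be the spectral radius of the matrix $(b_i\kappa_{ij})$, and let $r>0$ be its Perron vector.

Assume that each $Y_i$ has full row rank. Then any $K_i$ and $S_i$ are realized by $Q_i=Y_i^\dagger\mathrm{col}(K_i,0,I)S_i$, so it suffices to study (9). We claim that $\mathrm C(\gamma)$ holds exactly when $\gamma\rho<1$.

For sufficiency, put $q_i=s_i+\theta\omega_i$ and $u_i=-(q_i+\theta a_i^\top x_i)/b_i$. Then $s_i^+=q_i$ and $q_i^+=b_i\sum_j\phi_{ij}$. The choice $\tau_{ij}=\kappa_{ij}r_j/r_i$ gives

$$
\sum_j\tau_{ij}=\sum_j\kappa_{ji}^2/\tau_{ji}=\rho/b_i .
$$

Take $\|x_i\|^2_{S_i^{-1}}=\pi_is_i^2+\pi_i'q_i^2$. By the Cauchy–Schwarz inequality, (9) is at most

$$
(\gamma^2\rho/b_i-\pi_i)s_i^2+(\pi_i-\pi_i')q_i^2+(\pi_i'b_i\rho-1)\|\phi_i\|^2_{D_i^{-1}}.
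$$

If $\gamma\rho<1$, we can choose $\gamma^2\rho/b_i<\pi_i<\pi_i'<1/(b_i\rho)$, which makes this form negative definite.

For necessity, start each subsystem at rest and apply the impulse $\phi_{ij}(0)=\kappa_{ij}r_j$. Whatever the gains, $s_i(2)=\rho r_i$. Summing (9) over $i$ and $k=0,1,2$ gives

$$
\gamma^2\rho^2\sum_{(i,j)\in\mathcal E}\frac{\kappa_{ij}^2r_j^2}{\tau_{ij}}<\sum_{(i,j)\in\mathcal E}\frac{\kappa_{ij}^2r_j^2}{\tau_{ij}},
$$

so $\gamma\rho<1$. By Theorem 6(a), no causal controller tolerates level $1/\rho$ under reordering delays.

For a star with equal masses and springs, the margin is $1/(b\kappa\sqrt{M-1})$. If all $\tau_{ij}=1$, as in Liao et al., applying unit impulses at the hub shows in the same way that $\gamma<1/(b\kappa(M-1))$. The certified level therefore increases by a factor of at least $\sqrt{M-1}$.

## 5. Conclusions

For noise-free data, one semi-definite program decides whether any causal controller can bound the incremental gain of system (1) uniformly over reordering delays. When one can, static decentralized gains suffice. For a common constant delay, the worst-case loss of the same program is exactly Grothendieck's constant.

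The converses rely on the incremental and delay-independent requirement in Definition 1. For asymptotic stability without delays, the condition is shown only to be sufficient. Links that repeat samples are not covered, and exactness at a fixed noise level is not claimed.

## Appendix A. Proof of Lemma 3

Fix consistent matrices $\Xi_i$. With all $g_{ij}=0$, let $\mathcal R$ be the closed-loop map from $(v(0),\dots,v(Ld))$ to $(x(1),\dots,x(Ld+1))$. It is $c$-Lipschitz by (4). It is also onto, because $v(k)$ sets $x(k+1)$ freely.

Consider the trajectories for which, on every link, the points $0,W_{ij}x_j(1),\dots,W_{ij}x_j(Ld+1)$ are distinct. They form a nonempty open set, and so does their preimage under $\mathcal R$. By Rademacher's theorem, this preimage contains a point $\bar v$ at which $\mathcal R$ is differentiable. Put $\bar x=\mathcal R(\bar v)$ and $\Psi=\mathcal R'(\bar v)$. Then $\|\Psi\|\le c$, and (i) follows from causality and (6).

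*Prescribing the slopes.* Let the above points be at least $4\epsilon$ apart. Define

$$
\varphi(z)=\begin{cases}z,&\|z\|\le\epsilon,\\(2\epsilon-\|z\|)z/\|z\|,&\epsilon\le\|z\|\le2\epsilon,\\0,&\|z\|\ge2\epsilon.\end{cases}
$$

This map is 1-Lipschitz, since its radial and tangential derivatives have modulus at most one. For arbitrary contractions $\Delta_{ij}(k)$, put

$$
g_{ij}(x)=\gamma\sum_{k=1}^{Ld}\Delta_{ij}(k)\,\varphi\big(W_{ij}(x-\bar x_j(k))\big).
$$

As functions of $W_{ij}x$, the summands are supported on balls with disjoint interiors that avoid zero. Hence $g_{ij}$ has level $\gamma$. It vanishes at each $\bar x_j(k)$ and is affine nearby, with slope $\gamma\Delta_{ij}(k)W_{ij}$.

Under $\mathscr D_c$, let $\mathcal O$ be the set of maps on a window of length $d$ that apply a contraction at each site. Under $\mathscr D_r$, let $\mathcal O$ consist of these maps followed by rearrangements. Given $\Omega_1,\dots,\Omega_{L-1}\in\mathcal O$, let $\Lambda$ send window $l$ to window $l+1$ through $\Omega_l$, with all other blocks zero.

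The contractions in $\Lambda$ are realized by the slopes above. Its time shifts are realized by the constant delay $d$ or, under $\mathscr D_r$, by delays between $1$ and $2d-1$. In the latter case we use delay $d$ outside windows $2,\dots,L$, so no sample is repeated.

With these interconnections and delays, $\bar v$ still generates $\bar x$. For small $t$, the trajectory $x_t=\mathcal R(\bar v+tr)$ is generated by the disturbance $\bar v+tr-\gamma\mathcal G\Lambda\mathcal W(x_t-\bar x)$. Applying (4) and letting $t\to0$ gives

$$
\|\Psi r\|\le c\,\|(I-\gamma\mathcal G\Lambda\mathcal W\Psi)r\|.
$$

The map $\mathcal G\Lambda\mathcal W\Psi$ is nilpotent by strict causality. Therefore

$$
\Big\|\sum_{m\ge0}\mathcal T(\Lambda\mathcal T)^m\Big\|\le c_1. \tag{A.1}
$$

*Isolating one product.* Replace each $\Omega_l$ by $\varepsilon_l\Omega_l$, where $\varepsilon_l=\pm1$. Since $\mathcal T$ is block lower triangular, each term in (A.1) uses the $\Omega_l$ in strictly increasing order of $l$. In the block from window $1$ to window $l$, the coefficient of $\varepsilon_1\cdots\varepsilon_{l-1}$ is thus $\mathcal T_l\Omega_{l-1}\mathcal T_{l-1}\cdots\Omega_1\mathcal T_1$. Multiplying by $\varepsilon_1\cdots\varepsilon_{l-1}$ and averaging over the signs shows that this product has norm at most $c_1$.

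*The gauges.* For $b$ partitioned like the interconnection inputs on a window, define

$$
\nu_l(|b|)=\max_{\Omega_1,\dots,\Omega_l\in\mathcal O}\|(\Omega_l\mathcal T_l\cdots\Omega_1\mathcal T_1)^\top b\|,\qquad\nu_0(|b|)=\|b\|.
$$

The right side is a seminorm in $b$, bounded by $c_1\|b\|$. It depends only on $|b|$, and monotonically so, because $\mathcal O$ is closed under left multiplication by sitewise contractions. Under $\mathscr D_r$, closure under rearrangements gives rearrangement invariance.

Finally, if $|b|=|z|$, then $z=\Omega_l^\top b$ for some sitewise contraction $\Omega_l$. This gives (10). ∎

## Appendix B. Proof of Lemma 4

We use semi-definite duality, as in Balakrishnan and Vandenberghe (2003), and read the dual variable as a covariance. Put $\gamma'=\gamma/\mu$.

*The dual variable.* For symmetric $S_i$ and arbitrary $F_i$, the matrix $Q_i=H_{i,1}S_i+\Pi_iF_i$ satisfies $\Phi_iQ_i=0$ and $X_iQ_i=S_i$. By a Schur complement and a sign change, $\mathrm C(\gamma')$ would hold if all the matrices

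$$
\mathcal L_i=\begin{bmatrix}
S_i&(\hat A_iS_i+\hat B_iF_i)^\top&\gamma'S_i\mathcal W_i^\top\\
\star&S_i-\mathcal G_iD_i\mathcal G_i^\top&0\\
\star&\star&E_i
\end{bmatrix}
$$

were positive definite. These matrices are linear in $(S_i,F_i,\tau_{ij})$. Separating their range from the positive definite cone gives $Z_i\succeq0$, not all zero, such that $\sum_i\mathrm{tr}(Z_i\mathcal L_i)=0$ identically.

Let $(a_i,b_i^0,\eta_i^0)$ be centered Gaussian with covariance $Z_i$, independently over $i$. Here $\eta_i^0=\mathrm{col}(\eta_{ji}^0)_j$. Put $p_i^0=\hat A_i^\top b_i^0+\gamma'\mathcal W_i^\top\eta_i^0$. The coefficients of $F_i$, $S_i$ and $\tau_{ij}$ give, respectively,

$$
\begin{gathered}
\hat B_i^\top\mathbb E\,b_i^0a_i^\top=0,\\
\mathbb E\big[a_ia_i^\top+p_i^0a_i^\top+a_ip_i^{0\top}+b_i^0b_i^{0\top}\big]=0,\\
\mathbb E\|\eta^0_{ij}\|^2=\mathbb E\|G_{ij}^\top b_i^0\|^2 .
\end{gathered}
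$$

Let $(b_i,\eta_i,p_i)$ be the conditional expectation of $(b_i^0,\eta_i^0,p_i^0)$ given $a_i$. Then $\hat B_i^\top b_i=0$ and

$$
P_i:=\mathbb E\,p_ip_i^\top=\mathbb E(a_i+p_i)(a_i+p_i)^\top+\mathbb E\,b_i^0b_i^{0\top}\succeq\mathbb E\,b_ib_i^\top .
$$

It follows that

$$
\alpha_{ij}^2:=\mathbb E\|\eta_{ij}\|^2\le\mathbb E\|G_{ij}^\top b_i^0\|^2\le\mathbb E\|G_{ij}^\top p_i\|^2. \tag{B.1}
$$

Moreover, $P=\mathrm{diag}\{P_i\}\ne0$. Otherwise all $a_i$ and $b_i^0$, and hence all $\eta_i^0$, would vanish, so that every $Z_i=0$.

*The random sequence.* Draw $p(1)$ from $\mathcal N(0,P)$. Given the past and $p(k)$, draw $(b(k),\eta(k))$ from the conditional law of $(b,\eta)$ given $p=p(k)$. Obtain $p(k+1)$ by adding to $b(k)$ independent centered Gaussian noise of covariance $P-\mathbb E\,bb^\top$.

Every triple $(p(k),b(k),\eta(k))$ then has the law of $(p,b,\eta)$. If $\mathcal F_k$ is generated by the triples up to time $k$, then

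$$
p(k)=\hat A^\top b(k)+\gamma'\mathcal W^\top\eta(k),\qquad\hat B^\top b(k)=0,\qquad\mathbb E[p(k+1)\mid\mathcal F_k]=b(k).
$$

Any deterministic $y$ with $y(k+1)-\hat Ay(k)\in\mathrm{im}\,\hat B$ therefore satisfies

$$
p(k)^\top y(k)=\mathbb E[p(k+1)^\top y(k+1)\mid\mathcal F_k]+\gamma'\eta(k)^\top\mathcal Wy(k). \tag{B.2}
$$

*Proof that $\alpha\ne0$.* Suppose $\eta=0$, and let $y$ be the response of $\Psi$ to an impulse $y_0$ at time $0$. By Lemma 3(i), (B.2) and Jensen's inequality, $\|y_0\|_P^2\le\|y(k)\|_P^2$ for all $k\in\mathbb I[1,Ld+1]$. Hence $(Ld+1)\|y_0\|_P^2\le c^2\|P\|\|y_0\|^2$ for all $L$, $d$ and $y_0$. This forces $P=0$, a contradiction.

*Proof of (11).* Number the instants of the window $1,\dots,N$. Let $\Upsilon$ map an interconnection input $w$ on this window to $(\Psi\mathcal Gw)(N+1)$, so that $\|\Upsilon\|\le c\|\mathcal G\|$.

Apply (B.2) to the response to an impulse at the site $s=((i,j),k_0)$. Sum over $k_0<k\le N$ and condition on $\mathcal F_{k_0+1}$. By Lemma 3(i), the result is

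$$
\mu\,G_{ij}^\top p_i(k_0+1)=\mathbb E\Big[\big(\mathcal T'^\top\eta^N+\mu\Upsilon^\top p(N+1)\big)_s\,\Big|\,\mathcal F_{k_0+1}\Big].
$$

This identity is preserved when $(\mathcal T',\Upsilon)$ is averaged over windows. Taking $L^2$ norms and using (B.1) gives (11) with

$$
\varrho=\mu|\Upsilon^\top p(N+1)|,\qquad\|\varrho\|\le c_2:=\mu c\|\mathcal G\|\sqrt{\mathrm{tr}\,P}.\qquad∎
$$

## References

Balakrishnan, V. and Vandenberghe, L. (2003). Semidefinite programming duality and linear time-invariant systems. *IEEE Trans. Autom. Control*, 48(1), 30–41.

Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12(3), 811–833.

De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Autom. Control*, 65(3), 909–924.

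Khargonekar, P.P. and Poolla, K. (1986). Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers. *Systems & Control Letters*, 6(5), 303–308.

Khot, S. and Naor, A. (2012). Grothendieck-type inequalities in combinatorial optimization. *Comm. Pure Appl. Math.*, 65(7), 992–1035.

Krivine, J.-L. (1974). Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz 1973–1974*, exposés 22–23.

Liao, J., Lu, S., Wang, T., and Xiang, W. (2024). Data-driven decentralized control design for discrete-time large-scale systems. arXiv:2411.10243.

Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3(3), 301–319.

Nakano, T., Aboudonia, A., Eising, J., Martinelli, A., Dörfler, F., and Lygeros, J. (2025). Dissipativity-based data-driven decentralized control of interconnected systems. arXiv:2509.14047.

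Raghavendra, P. and Steurer, D. (2009). Towards computing the Grothendieck constant. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 525–534.

Savkin, A.V. and Petersen, I.R. (1995). Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. *IEEE Trans. Autom. Control*, 40(1), 122–127.

Shamma, J.S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Trans. Autom. Control*, 39(4), 714–724.

Steentjes, T.R.V., Lazar, M., and Van den Hof, P.M.J. (2021). Guaranteed $H_\infty$ performance analysis and controller synthesis for interconnected linear systems from noisy input-state data. arXiv:2103.14399.

Treil, S. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.

Ugrinovskii, V.A., Petersen, I.R., Savkin, A.V., and Ugrinovskaya, E.Y. (2000). Decentralized state-feedback stabilization and robust control of uncertain large-scale systems with integrally constrained interconnections. *Systems & Control Letters*, 40(2), 107–119.

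van Dam, W. and Hayden, P. (2003). Universal entanglement transformations without communication. *Phys. Rev. A*, 67, 060302.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65(11), 4753–4768.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.

Zaker, M., Mironchenko, A., Nejati, A., and Lavaei, A. (2026). Data-driven stabilizing controller design for linear infinite networks. arXiv:2606.17509.
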